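# Corruption That Spares the Optimal Value: Sharp Regret Exponents for Nonlinear Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Corruption-robust reinforcement learning with function approximation charges the adversary for its largest effect on the Bellman backup of any value function. A perturbation of size $\kappa$ in every transition therefore produces a linear regret bound, even if the optimal value function is unaffected. We determine when this linear term is necessary. Let $H$ be the horizon, $D$ the eluder dimension, and $\zeta$ the cumulative corruption of the backup of the optimal value alone. We give an algorithm, which does not know $\kappa$, with regret
$$\tilde O\big(\sqrt T+T^{\rho}(1+\zeta)^{1-\rho}\big)\qquad\text{whenever}\qquad \sqrt D\,(\kappa H)^{\rho}\lesssim\rho^2 .$$
The hidden factors are polynomial in $H$, $D$ and the log-covering number. For every fixed $\rho$, we show that the condition on $\kappa$ is sharp up to logarithmic factors, already for $d$-dimensional linear features. When $\zeta=0$, the regret is of order $\sqrt T$ up to $\kappa H\approx 1/d$. Its exponent then increases continuously and reaches one at $\kappa H\approx1/\sqrt d$. The additive rate $\sqrt T+\zeta$ and the multiplicative rate $\sqrt{T\zeta}$ are two members of this family of minimax rates.

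## 1 Introduction

This paper concerns episodic Markov decision processes (MDPs) with a corrupted Bellman operator and general function approximation. Ye, Xiong, Gu and Zhang (2023) assume an uncorrupted operator $\mathcal T_b$ that sends every bounded function into a known class $\mathcal F$. They measure the corruption of the actual operator $\mathcal T$ by
$$\sum_{t=1}^T\sup_g\big|(\mathcal Tg-\mathcal T_bg)(x_t,a_t)\big|,\tag{1}$$
and use uncertainty weights to obtain regret that is additive in this quantity.

The supremum in (1) combines two kinds of damage. When $g$ is the optimal value function, it measures the violation of the optimality equation that the agent is trying to solve. For other $g$, it measures a loss of completeness, which affects only the agent's intermediate estimates. If the transitions are all slightly wrong but the optimality equation still holds, (1) is linear in $T$. Yet some control of the other $g$ is needed, because realizability alone leads to exponential lower bounds (Weisz et al., 2021). We ask:

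> *What is the price of corruption that is invisible to the optimal value function?*

We let every transition be perturbed by $\kappa$ free of charge, and keep a budget $\zeta$ for the remaining corruption. Our contributions are as follows.

- **Upper bound.** For any class of bounded eluder dimension, a single algorithm achieves the bound in the abstract for all admissible $\rho$. At $\kappa=0$ it recovers the rate of Ye et al. For small positive $\kappa$ it remains sublinear although (1) is linear.
- **Lower bound.** For linear features, the relation between $\rho$, $\kappa$, $H$ and the dimension is optimal up to logarithmic factors. In particular, additive dependence on $\zeta$ fails for every inverse-polynomial $\kappa$.
- **Technique.** We weight samples by a forecast of the uncertainty at the *next* state, and track uncertainty in an $\ell_p$ norm with $\rho=1-1/p$. A martingale inequality for the steps at which uncertainty doubles gives the correct dependence on $H$.

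### 1.1 Related Work

The closest work is Ye et al. (2023), which builds on the weighted regression of He et al. (2022). Its bound contains a term proportional to $\kappa T$ in our setting. So do the corruption bounds of Wei et al. (2022) and Ye et al. (2024), and the misspecification bounds of Jin et al. (2020), Wang et al. (2020) and Zanette et al. (2020). Liu et al. (2024) remove the linear term when the misspecification is a small fraction of the suboptimality gap. We make no gap assumption, and the perturbation may have full size at optimal actions. We know of no earlier bound in this setting that is sublinear in $T$ and polynomial in the dimension and horizon.

Our lower bound amplifies errors through nearly orthogonal features, following Du et al. (2020) and Weisz et al. (2021). It also uses the idea of rarely reached states from the leaking graph of Wang et al. (2021). Unlike those instances, ours must stay within $\kappa$ of a linear MDP and accumulate the perturbation over many steps.

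The upper bound borrows several ideas: elimination by Bellman residuals (Jin et al., 2021), clipped influence (Huber, 1964), balancing of opposing bets as in defensive forecasting (Vovk et al., 2005), and the counting argument of Russo and Van Roy (2013). The splitting of errors by height is modeled on the Marcinkiewicz interpolation theorem.

## 2 Preliminaries

**Notations.** We write $z=(x,a)$, $f(x)=\max_af(x,a)$ and $y_+=\max(y,0)$. The action set $\mathcal A$ is finite, and $\mathcal I$ is the set of measurable functions $\mathcal X\to[0,1]$. The letters $c,C$ denote positive absolute constants. Throughout, $T\ge3$.

### 2.1 Nonlinear MDPs with Persistent Corruption

At step $h\in[H]$ of episode $t\in[T]$, the agent observes $x_t^h$ and chooses $a_t^h$. An adversary who knows the past and this action then fixes the joint law of the reward $r_t^h\in[0,1]$ and the next state $x_t^{h+1}$. Let $\mathbb E_t^h$ be the expectation conditional on everything up to this point, and set
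$$\mathcal T_t^hg=\mathbb E_t^h\big[r_t^h+g(x_t^{h+1})\big].$$
The agent knows classes $\mathcal F^1,\dots,\mathcal F^H$ of real functions on $\mathcal X\times\mathcal A$.

**Definition 2.1 ($(\kappa,\zeta)$-corruption).** Fix maps $\mathcal T_b^h:\mathcal I\to\mathcal F^h$, unknown to the agent. Define $V_b^{H+1}=0$, $Q_b^h=\mathcal T_b^hV_b^{h+1}$ and $V_b^h(x)=\max_aQ_b^h(x,a)$, and assume that each $Q_b^h$ takes values in $[0,1]$. The process is $(\kappa,\zeta)$-corrupted if, almost surely, there are $\zeta_t^h\ge0$ such that for all $t$, $h$ and $g\in\mathcal I$,
$$\big|\mathcal T_t^hg-(\mathcal T_b^hg)(z_t^h)\big|\le\zeta_t^h+\kappa\|g-V_b^{h+1}\|_\infty,\qquad\sum_{t=1}^T\zeta_t^h\le\zeta.\tag{2}$$

The **learning objective** is the expected regret
$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Big[V_b^1(x_t^1)-\sum_{h=1}^Hr_t^h\Big].$$

**Remark 2.2.** The model of Ye et al. satisfies (2) with $\kappa=0$, and their expected regret then differs from ours by at most $H\zeta$.

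To interpret $\kappa>0$, let $\mathcal T_b$ be the Bellman operator of a nominal MDP. Suppose that the adversary moves the next-state law by $\kappa_t^h$ in $\ell_1$ distance, and changes the backup of $V_b^{h+1}$ by $c_t^h$. Then (2) holds with $\zeta_t^h=|c_t^h|+(\kappa_t^h-\kappa)_+$. In contrast, (1) charges at least $\kappa_t^h/2$.

The main example is the approximately linear MDP of Jin et al. (2020), with a realizable optimal value.

**Definition 2.3 (Near-linear instances).** An instance of $\mathrm{Lin}(d,H,\kappa,\zeta)$ is an MDP with nonnegative rewards of total at most one and known features $\phi^h(z)\in\mathbb R^d$, $\|\phi^h(z)\|_2\le1$, such that:

1. $Q_*^h=\langle\phi^h,\vartheta^h\rangle$ with $\|\vartheta^h\|_2\le2\sqrt d$.
2. $\|\mathbb P^h(\cdot|z)-\langle\phi^h(z),\mu^h\rangle\|_1\le\kappa$ for all $z$, where $\mu^h$ is a vector of signed measures with $\|\int g\,d\mu^h\|_2\le2\sqrt d\,\|g\|_\infty$.

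In addition, for each $h$, an adversary may shift the mean rewards by amounts whose absolute values sum to at most $\zeta$.

Such an instance satisfies (2) with $Q_b=Q_*$ and $\mathcal T_b^hg=\langle\phi^h,\vartheta^h+\int(g-V_*^{h+1})\,d\mu^h\rangle$. When $\zeta=0$, our objective is the usual regret.

### 2.2 Eluder Dimension and Covering Number

**Definition 2.4 (Russo and Van Roy, 2013).** A point $z$ is $\epsilon$-independent of a sequence $\mathcal Z$ if some $f,f'\in\mathcal F$ satisfy $\sum_{z'\in\mathcal Z}(f-f')(z')^2\le\epsilon^2$ and $|f-f'|(z)>\epsilon$. The dimension $\dim_E(\mathcal F,\epsilon)$ is the greatest length of a sequence whose points are all $\epsilon'$-independent of their predecessors, for a common $\epsilon'\ge\epsilon$.

We assume that $|\mathcal F^h|\le N$ and $\dim_E(\mathcal F^h,1/T)\le D$ for all $h$, with $D\ge1$.

An infinite class may be replaced by a $1/T$-net inside it, with its $[0,1]$-valued members covered separately. Round each $Q_b^h$ to the net, declare it to be the backup of the rounded next value, and round all other backups. For $\kappa\le1$, this increases $\zeta$ by at most two and changes the regret by at most one.

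## 3 Algorithm

The obstacle to using (2) is its supremum norm. The error of an online value estimate remains of order one at rarely visited states, so (2) by itself leaves a bias of order $\kappa$.

We split the error at a height $2\theta$. The lower part contributes a bias of only $2\kappa\theta$. The upper part matters only when the next state is highly uncertain. We cannot discard such samples after seeing them, since selecting on the next state biases the regression. We therefore choose weights before the transition.

**Optimism and widths.** The algorithm maintains a set $\mathcal V_t$ of candidates $f=(f^1,\dots,f^H)$, with $f^{H+1}=0$. Define
$$\overline V_t^h(x)=\max_{f\in\mathcal V_t}f^h(x),\qquad\underline V_t^h(x)=\min_{f\in\mathcal V_t}f^h(x),\qquad w_t^h=(\overline V_t^h-\underline V_t^h)(x_t^h).$$
Let $L=\ln(2HN^3T^3)$, $\tau=\min(1,L/\zeta)$ and $\mathcal G=\{2^{-j}:j\in\mathbb Z,\ 0\le j\le\log_2T\}$. We run one copy of the following construction for each $h\in[H]$ and $(\theta,u)\in\mathcal G^2$, and suppress these indices.

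**Weights.** For each pair $i=(f,f')\in\mathcal F^h\times\mathcal F^h$, define
$$\psi_t(i)=\operatorname{sign}\big((f-f')(z_t^h)\big)\,\min\big\{(|f-f'|(z_t^h)-2u)_+,\ \tau\big\}.$$
Also put $b_t=(w_t^{h+1}-2\theta)_+$. We keep a number $W_i$ for each pair and one further number $W_0$, all initially one.

Episode $t$ is *eligible* if $w_t^h\le\theta$. If it is not eligible, set $\omega_t=0$ and leave these numbers unchanged. Otherwise set
$$\omega_t=\frac{W_0}{W_0+\sum_iW_i|\psi_t(i)|},\tag{3}$$
and after the transition update
$$W_i\leftarrow W_i\Big(1+\tfrac14\omega_t|\psi_t(i)|(b_t-u)\Big),\qquad W_0\leftarrow W_0\Big(1+\tfrac14(1-\omega_t)(u-b_t)\Big).\tag{4}$$

**Tests.** A candidate $f$ passes at time $t$ if, for all $h,\theta,u$ and $f'\in\mathcal F^h$,
$$\sum_{s\le t}\omega_s\Big[\psi_s(f^h,f')\big(f^h(z_s^h)-r_s^h-f^{h+1}(x_s^{h+1})\big)-\tfrac14\psi_s(f^h,f')^2\Big]\le3L.\tag{5}$$

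> **Algorithm 1: Forecast-weighted elimination**
>
> Let $\mathcal V_1$ contain all $[0,1]$-valued tuples in $\mathcal F^1\times\dots\times\mathcal F^H$. For $t=1,\dots,T$:
>
> 1. At each step $h$, play $a_t^h\in\arg\max_a\max_{f\in\mathcal V_t}f^h(x_t^h,a)$, and apply (3) and (4).
> 2. Let $\mathcal V_{t+1}$ contain the members of $\mathcal V_t$ that pass (5). If there are none, keep $\mathcal V_{t+1}=\mathcal V_t$.

The algorithm needs an upper bound on $\zeta$, but neither $\kappa$ nor $D$. Each test involves two consecutive layers, so $\mathcal V_t$ is the set of paths in a layered graph. The running time is thus polynomial in $N$, $|\mathcal A|$, $H$ and $T$. We do not claim an implementation through a regression oracle.

## 4 Main Results

### 4.1 MDPs with General Function Approximation

**Theorem 4.1.** Suppose that the process is $(\kappa,\zeta)$-corrupted. For every $\rho\in(0,1)$ such that
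$$\sqrt D\,(\kappa H)^\rho\le\rho^2/4000,\tag{6}$$
Algorithm 1 satisfies
$$\mathrm{Reg}(T)\le CH\ln T\,\Big[\sqrt{DLT}+T^\rho\big(D(L+\zeta)\big)^{1-\rho}\Big].$$

**Interpretation.** At $\kappa=0$, the choice $\rho=1/\ln T$ gives $\tilde O(H\sqrt{DT\ln N}+HD\zeta)$. This is the rate of Ye et al., without the covering number of their bonus class. The choice $\rho=1/2$ shows that, when $\zeta=0$, perturbing every transition by $c/(HD)$ leaves this rate unchanged.

For $\mathrm{Lin}(d,H,\kappa,\zeta)$, use the linear functions with parameter norm at most $4\sqrt d$. Then $D$ and $\ln N$ are $O(d\ln(dT))$, by Russo and Van Roy (2013) and a volume bound. Hence
$$\kappa H\le\Big(\frac{c\rho^2}{\sqrt{d\ln(dT)}}\Big)^{1/\rho}\quad\Longrightarrow\quad\mathrm{Reg}(T)=\tilde O\Big(Hd\sqrt T+HT^\rho(d^2+d\zeta)^{1-\rho}\Big).\tag{7}$$

### 4.2 Lower Bound

**Theorem 4.2.** Let $\Gamma=c\sqrt d/\ln(TH)$ for a sufficiently small absolute constant $c$. Suppose that $\Gamma\ge3$, $H\ge6\ln T$, $0\le\zeta\le T-1$, $\rho\in(0,1]$ and
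$$\kappa H\ge8\,\Gamma^{-1/\rho}\ln T.$$
Then every algorithm has, on some instance of $\mathrm{Lin}(d,H,\kappa,\zeta)$,
$$\mathrm{Reg}(T)\ge\frac{T^\rho(1+\zeta)^{1-\rho}}{700\ln T}.$$

For fixed $\rho$, this threshold on $\kappa H$ and the one in (7) both equal $d^{-1/(2\rho)}$ up to logarithmic factors.

### 4.3 The Minimax Exponent

**Corollary 4.3.** Fix $\alpha>0$, and let $\kappa H=d^{-\alpha}$ and $\rho_*=\min\{1,1/(2\alpha)\}$. Let $d\to\infty$ with $\ln T=d^{o(1)}$, $dH=T^{o(1)}$, $H\ge6\ln T$ and $\zeta\le T-1$. The minimax regret over $\mathrm{Lin}(d,H,\kappa,\zeta)$ is
$$T^{o(1)}\Big(\sqrt T+T^{\rho_*}(1+\zeta)^{1-\rho_*}\Big).$$

*Proof.* Every fixed $\rho\in(\rho_*,1)$ eventually satisfies the condition in (7). If $\rho_*=1$, use $\mathrm{Reg}(T)\le T$. Every fixed $\rho<\rho_*$ eventually satisfies the conditions of Theorem 4.2. Finally, two-armed bandits belong to the class and force regret $\Omega(\sqrt T)$. ∎

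**Interpretation.** The scaling, satisfied for example by $H=d$ and $T=\lceil d^{\ln d}\rceil$, makes polynomial factors in $d$ and $H$ negligible. The corollary therefore identifies the best rate attainable with such factors.

| Perturbation per episode $\kappa H$ | Minimax rate |
|---|---|
| $0$ | $\sqrt T+\zeta$ |
| $d^{-\alpha}$, $\alpha>1$ | $\sqrt T+T^{1/(2\alpha)}\zeta^{1-1/(2\alpha)}$ |
| $d^{-1}$ | $\sqrt{T(1+\zeta)}$ |
| $d^{-\alpha}$, $1/2<\alpha<1$ | $T^{1/(2\alpha)}(1+\zeta)^{1-1/(2\alpha)}$ |
| $d^{-\alpha}$, $\alpha\le1/2$ | $T$ |

**Comparison with a generative model.** The exponents between $1/2$ and $1$ at $\zeta=0$ are caused by online interaction. Given a simulator, run least-squares value iteration on a G-optimal design, which magnifies errors on the design by at most $\sqrt d$ (see Lattimore et al., 2020). If the sampling errors are at most $\eta$, the sup-norm errors satisfy $\varepsilon_h\le(1+2\sqrt d\,\kappa)\varepsilon_{h+1}+\sqrt d\,\eta$. The parametric rate thus persists throughout $\kappa H\le1/\sqrt d$.

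## 5 Proof Sketch

Put $p=1/(1-\rho)$ and $\|Z\|=(\mathbb E\sum_t|Z_t|^p)^{1/p}$. Define the *excess*
$$X_t^h=\max_{f\in\mathcal V_t}\operatorname{dist}\Big(f^h(z_t^h),\ \big[\mathcal T_t^h\underline V_t^{h+1},\ \mathcal T_t^h\overline V_t^{h+1}\big]\Big)\in[0,2].$$
Also define $Y_t^h=w_t^{h+1}\mathbf 1\{w_t^{h+1}>2w_t^h\}$ and $S=\sum_h\|X^h\|$.

**Step I: Regret in terms of the excess.** Optimism gives $\mathrm{Reg}(T)\le1+T^\rho S$.

**Step II: Excess in terms of the widths.** The weights and an eluder argument give
$$\|X^h\|\lesssim\sqrt D\,\kappa\|w^h\|+\rho^{-1}\sqrt D\,\kappa^\rho\|Y^h\|+A,$$
where $A$ accounts for noise and $\zeta$. Informally, an uncertainty $w$ encountered $n$ times can cause a bias $\kappa w$ on $n/\kappa$ preceding samples. Extrapolation multiplies this bias by $\sqrt D$. The $\ell_p$ norm is therefore multiplied by $\sqrt D\kappa^{1-1/p}$.

**Step III: Widths rarely double.** Within an episode, the widths form a submartingale up to the excess. Convexity gives $\sum_h\|Y^h\|\lesssim H^\rho S/\rho$, whereas the triangle inequality would give only $HS$. Under (6), the inequalities combine to give $S\le2HA$.

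Appendix A proves these steps, and Appendix B proves Theorem 4.2.

## 6 Conclusions

Corruption that spares the optimal value function need not cause linear regret. Its size determines an exponent, approximately $\ln\sqrt D/\ln(1/(\kappa H))$, which governs both the rate of learning and the price of further corruption. Our bounds do not identify the optimal polynomial prefactors. Attaining the same exponents with a regression oracle remains open.

## Appendix A: Proof of Theorem 4.1

Condition (6) implies $\kappa H\le1/2$, which we use throughout.

### A.1 Step I: Regret in Terms of the Excess

Fix $h,\theta,u$. For $f\in\mathcal V_1$, let $g_f(x)$ be the projection of $f^{h+1}(x)$ onto the interval $V_b^{h+1}(x)+[-2\theta,2\theta]$. Then $g_f$ lies between $f^{h+1}$ and $V_b^{h+1}$, so $g_f\in\mathcal I$. There are at most $N$ such functions. They are deterministic, and one of them is $V_b^{h+1}$.

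Write $\xi_s(g)=r_s^h+g(x_s^{h+1})-\mathcal T_s^hg$. Let $\mathcal E$ be the event that, for all $h,\theta,u$, pairs $i$, functions $g_f$ and times $t$,
$$\Big|\sum_{s\le t}\omega_s\psi_s(i)\xi_s(g_f)\Big|\le\frac14\sum_{s\le t}\omega_s\psi_s(i)^2+2L.\tag{8}$$

**Lemma A.1.** We have $\mathbb P(\mathcal E)\ge1-1/T$. On $\mathcal E$, the tuple $Q_b$ passes every test.

*Proof.* The coefficient $\omega_s\psi_s(i)$ is determined before the transition. Conditionally, $\xi_s(g_f)$ has mean zero and lies in an interval of length two. By Hoeffding's lemma,
$$\exp\Big(\pm\tfrac12\sum_{s\le t}\omega_s\psi_s\xi_s-\tfrac18\sum_{s\le t}\omega_s^2\psi_s^2\Big)$$
is a supermartingale. Use Ville's inequality, $\omega_s^2\le\omega_s$, and a union bound over at most $2HT^2N^3$ choices.

By (2), the residual of $Q_b$ in (5) differs from $-\xi_s(V_b^{h+1})$ by at most $\zeta_s^h$. On $\mathcal E$, its statistic is therefore at most $2L+\tau\zeta\le3L$. ∎

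Thus, on $\mathcal E$, we have $Q_b\in\mathcal V_t$, and every member of $\mathcal V_t$ passes (5) at time $t-1$.

The choice of action and the definition of $X_t^h$ give, on every outcome,
$$\begin{aligned}\overline V_t^h(x_t^h)&=\max_{f\in\mathcal V_t}f^h(z_t^h)\le\mathcal T_t^h\overline V_t^{h+1}+X_t^h,\\ \underline V_t^h(x_t^h)&\ge\min_{f\in\mathcal V_t}f^h(z_t^h)\ge\mathcal T_t^h\underline V_t^{h+1}-X_t^h.\end{aligned}\tag{9}$$
Take expectations in the first line and telescope over $h$. Since $V_b^1\le\overline V_t^1$ on $\mathcal E$, Hölder's inequality yields
$$\mathrm{Reg}(T)\le1+\sum_h\mathbb E\sum_tX_t^h\le1+T^\rho S.\tag{10}$$

### A.2 Step II: Excess in Terms of the Widths

**Lemma A.2 (Weights).** For every pair $i$ and time $t$,
$$\sum_{s\le t}\omega_s|\psi_s(i)|(b_s-u)\le4L+\frac14\sum_{s\le t}\omega_s\psi_s(i)^2.$$
The number of eligible episodes with $\omega_s<1/2$ is at most $\big(11L+4\sum_{s\text{ eligible}}b_s\big)/u$.

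*Proof.* By (3), $\omega_s\sum_iW_i|\psi_s(i)|=(1-\omega_s)W_0$. Hence (4) preserves $W_0+\sum_iW_i\le N^2+1\le e^L$. All these numbers stay positive, so each is at most $e^L$.

We use $\ln(1+y)\ge y-y^2$ for $|y|\le1/4$. Applied to $W_i$, with $|b_s-u|\le1$, this gives the first claim. Applied to $W_0$, with $(u-b_s)^2\le u+b_s$, it gives
$$\sum_{s\text{ eligible}}(1-\omega_s)(3u-5b_s)\le16L,$$
which implies the second. ∎

Let $\ell(y)=\min(y^2,\tau y)$ for $y\ge0$.

**Lemma A.3 (Surviving candidates).** Assume $\mathcal E$ and $2\kappa\theta\le u$. Let $f\in\mathcal V_t$, $f'=\mathcal T_b^hg_f$ and $e_s=(|f^h-f'|(z_s^h)-2u)_+$. Then
$$\sum_{s<t}\omega_s\ell(e_s)\le40L.$$

*Proof.* The residual of $f$ in (5) equals
$$(f^h-f')(z_s^h)+\big(f'(z_s^h)-\mathcal T_s^hg_f\big)-(f^{h+1}-g_f)(x_s^{h+1})-\xi_s(g_f).$$
By (2), the second term has absolute value at most $\zeta_s^h+u$. Both $f$ and $Q_b$ belong to $\mathcal V_s$, so the third has absolute value at most $b_s$.

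Put $\psi_s=\psi_s(f^h,f')$. Then $\psi_s\cdot(f^h-f')(z_s^h)=\ell(e_s)+2u|\psi_s|$. The product of $\psi_s$ and the residual is therefore at least
$$\ell(e_s)-|\psi_s|(b_s-u)-\tau\zeta_s^h-\psi_s\xi_s(g_f).$$
Multiply by $\omega_s$, sum over $s<t$, and apply (5), (8) and Lemma A.2. This gives
$$\sum_{s<t}\omega_s\ell(e_s)\le10L+\frac34\sum_{s<t}\omega_s\psi_s^2.$$
The claim follows from $\psi_s^2\le\ell(e_s)$. ∎

Set $\Lambda=48\sqrt D$.

**Lemma A.4 (Counting).** Assume $\mathcal E$. Let $u\in\mathcal G$ and $\epsilon=6u\sqrt D<2$. Then
$$\#\{t:X_t^h>\epsilon\}\le\sum_t\mathbf 1\{2\epsilon<\Lambda\kappa w_t^h\}+\frac\Lambda{2\epsilon}\sum_tY_t^h\mathbf 1\{2\epsilon<\Lambda\kappa Y_t^h\}+CD\Big(\frac L{\epsilon^2}+\frac\zeta\epsilon\Big).$$

*Proof.* Choose the largest $\theta\in\mathcal G$ with $2\kappa\theta\le u$. It exists because $\theta=u$ qualifies. If $\theta<y\le1$, maximality gives $u<4\kappa\theta$, and hence
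$$2\epsilon<\Lambda\kappa y.\tag{11}$$
We cover the episodes with $X_t^h>\epsilon$ by four groups.

*Ineligible episodes.* These have $w_t^h>\theta$, so by (11) the first sum counts them.

*Eligible episodes with $\omega_t<1/2$.* If an eligible episode $s$ has $b_s>0$, then $w_s^{h+1}>2\theta\ge2w_s^h$. Thus $b_s\le Y_s^h$ and $Y_s^h>\theta$. By Lemma A.2, (11) and $4/u=\Lambda/(2\epsilon)$, the size of this group is at most the second sum plus $11L/u$.

*Episodes with $\zeta_t^h>\epsilon/6$.* There are at most $6\zeta/\epsilon$ of these.

*The remaining episodes.* Fix one, and let $f\in\mathcal V_t$ attain $X_t^h$. Since $\underline V_t^{h+1}\le g_f\le\overline V_t^{h+1}$, we have $|f^h(z_t^h)-\mathcal T_t^hg_f|>\epsilon$. With $f'=\mathcal T_b^hg_f$, condition (2) gives
$$|f^h-f'|(z_t^h)>\epsilon-\epsilon/6-u\ge2\epsilon/3.$$

Process these episodes in order. Put each in the first bin of whose current contents $z_t^h$ is $(2\epsilon/3)$-independent. An empty bin always qualifies. Since $2\epsilon/3\ge1/T$, every bin has at most $D$ elements.

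Suppose that episode $t$ skips a bin $\mathcal B$. Then $\sum_{s\in\mathcal B}(f^h-f')(z_s^h)^2>(2\epsilon/3)^2$. With $e_s$ as in Lemma A.3, the triangle inequality gives
$$\Big(\sum_{s\in\mathcal B}e_s^2\Big)^{1/2}>2\epsilon/3-2u\sqrt D=\epsilon/3.$$
Because $\ell$ is increasing and $\ell(y)/y^2$ is nonincreasing, $\sum_{s\in\mathcal B}\ell(e_s)\ge\ell(\epsilon/3)$. All episodes in the bins have weight at least $1/2$. By Lemma A.3, episode $t$ therefore skips at most $80L/\ell(\epsilon/3)$ bins.

The last group thus has size at most $D(1+80L/\ell(\epsilon/3))$. Add the four bounds, using $L/\tau\le L+\zeta$ and $\epsilon<2$. ∎

**Lemma A.5 (Interpolation).** With $A=C\ln T\,\big[T^{1/p-1/2}\sqrt{DL}+(D(L+\zeta))^{1/p}\big]$,
$$\|X^h\|\le2\Lambda\kappa\|w^h\|+\frac{2\Lambda\kappa^\rho}\rho\|Y^h\|+A.$$

*Proof.* The smallest element of $6\sqrt D\,\mathcal G$ is below $12\sqrt D/T$, and the largest exceeds two. Hence
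$$\sum_t(X_t^h)^p\le T\big(12\sqrt D/T\big)^p+\sum_\epsilon(2\epsilon)^p\,\#\{t:X_t^h>\epsilon\},$$
where $\epsilon$ ranges over the elements of $6\sqrt D\,\mathcal G$ below two. On $\mathcal E$, insert Lemma A.4, truncating its last term at $T$.

The first term produces a geometric sum, which is at most $2\sum_t(\Lambda\kappa w_t^h)^p$. The second produces at most
$$\sum_t\frac{\Lambda Y_t^h(\Lambda\kappa Y_t^h)^{p-1}}{1-2^{1-p}}\le\frac2\rho\sum_t(\Lambda\kappa^\rho Y_t^h)^p.$$
Here we used $1-2^{1-p}\ge\rho/2$, which follows from $1-e^{-y}\ge y/(1+y)$.

For the third term, $\epsilon^p\min(T,DL/\epsilon^2)$ is at most $T(DL/T)^{p/2}$ if $p\le2$, and at most $2^pDL$ if $p\ge2$. Also $\epsilon^{p-1}D\zeta\le2^pD\zeta$. There are $O(\ln T)$ values of $\epsilon$.

The complement of $\mathcal E$ contributes at most $2^p$ in expectation. Take expectations and use subadditivity of $y\mapsto y^{1/p}$. The resulting constant does not depend on $p$. ∎

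### A.3 Step III: Widths Rarely Double

**Lemma A.6.** For every $h$, $\|w^h\|\le2S$. Moreover, $\sum_h\|Y^h\|\le18H^\rho S/\rho$.

*Proof.* Subtracting the two lines of (9) gives
$$w_t^h\le\mathbb E_t^h[w_t^{h+1}]+2X_t^h.\tag{12}$$
By the Minkowski and Jensen inequalities, $\|w^h\|\le\|w^{h+1}\|+2\|X^h\|$. Since $w^{H+1}=0$, the first claim follows.

For the second, we use that for all $x,y\ge0$,
$$y^p\ge x^p+px^{p-1}(y-x)+\frac\rho6\,y^p\mathbf 1\{y>2x\}.\tag{13}$$
For $y\le2x$ this is convexity. For $y>2x$, divide by $y^p$ and put $r=x/y$. The function $1-pr^{p-1}+(p-1)r^p$ decreases on $[0,1]$, and its value at $1/2$ is
$$1-\Big(1+\frac{p-1}2\Big)2^{1-p}\ge1-e^{-(p-1)/6}\ge\frac\rho6.$$

Apply (13) with $x=w_t^h$ and $y=w_t^{h+1}$. Take expectations, use (12), sum over $t$ and apply Hölder's inequality:
$$\frac\rho6\|Y^h\|^p\le\|w^{h+1}\|^p-\|w^h\|^p+2p\|w^h\|^{p-1}\|X^h\|.$$
Summing over $h$ gives $\sum_h\|Y^h\|^p\le(6p/\rho)(2S)^p$. Apply Hölder's inequality over $h$ and use $p^{1/p}\le3/2$. ∎

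**Completing the proof.** Sum Lemma A.5 over $h$ and use Lemma A.6. Since $\kappa H\le(\kappa H)^\rho$,
$$S\le4\Lambda\kappa HS+\frac{36\Lambda(\kappa H)^\rho}{\rho^2}S+HA\le\frac{1920\sqrt D\,(\kappa H)^\rho}{\rho^2}S+HA.$$
By (6), the last coefficient of $S$ is below $1/2$. As $S$ is finite, $S\le2HA$. Substituting in (10) and using $\rho+1/p=1$ proves Theorem 4.1. ∎

## Appendix B: Proof of Theorem 4.2

The instance has levels $0,\dots,m$ and a hidden action $i$ that is optimal everywhere. An episode passes from one level to the next with probability $\pi$. Each passage makes information rarer by the factor $\pi$, while value gaps at the earlier level are smaller only by the factor $\pi\Gamma$.

### B.1 Parameters

Let $M=\lfloor\ln T\rfloor$, $n=\lfloor d/(2M+4)\rfloor$, $k=8TH$ and $\gamma=1/(32\Gamma)$. If $c$ is small enough, then $n\ge1$ and $\gamma\ge2\sqrt{\ln k/n}$. By Hoeffding's inequality and a union bound, there are $v_1,\dots,v_k\in\{\pm1\}^n$ such that
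$$K(a,a')=\langle v_a,v_{a'}\rangle/n$$
satisfies $|K(a,a')|\le\gamma$ for $a\ne a'$. Write $K_0(a,a')=K(a,a')\mathbf 1\{a\ne a'\}$.

Set $\pi=\Gamma^{-1/\rho}\le1/3$. Let $m$ be the largest integer with $\nu:=\pi^mT\ge1+\zeta$, so that $0\le m\le M$.

Let $B=\lfloor(H-1)/M\rfloor-1\ge H/(2\ln T)$, and define $q$ by $1-(1-q)^B=\pi$. Then $Bq\le-\ln(1-\pi)\le2\pi$, so the hypothesis on $\kappa$ gives $2q\le\kappa$.

Finally, set
$$\lambda_m=\frac{\min\{1,\Gamma(1+\zeta)/\nu\}}{42(m+1)},\qquad\lambda_j=(\pi\Gamma)^{m-j}\lambda_m,\qquad\beta_j=8\Gamma\lambda_j.$$
These satisfy $\lambda_j\le\lambda_m$, $\gamma\beta_j=\lambda_j/4$ and $\pi\beta_{j+1}=8\lambda_j$.

### B.2 The Instances

The action set is $[k]$, and states record the current step. Put $h_j=1+j(B+1)$, so that $h_m\le H$. Level $j$ has two kinds of states:

- *Entry states* $(j,x)$ with $x\in[k]$. These exist only at steps $h\le h_j$.
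- *Holding states* $(j,y)$, where $y$ is one of the $2n$ signed coordinate vectors of $\mathbb R^n$. For $j<m$, these are *active* at steps $h_j+1,\dots,h_j+B$.

Episodes start at the entry state $(0,1)$. In the MDP $\mathcal M_i$, action $a$ has the following effects.

1. From an entry state $(j,x)$, the agent moves to $(j,y)$, where $y$ is a uniformly random coordinate vector multiplied by the corresponding sign of $v_a$. Thus $\mathbb E\langle y,v_i\rangle=K(a,i)$. For $j<m$, the reward is $\beta_j(\gamma+K_0(x,a))$. For $j=m$, it takes values in $\{0,1/2\}$ with mean
$$\tfrac14+\beta_mK_0(x,a)+\lambda_mK(a,i).$$
2. From an active holding state $(j,y)$, the agent *jumps* to the entry state $(j+1,a)$ with probability $q$, and otherwise stays. The reward is
$$q\beta_{j+1}\Big(\frac{1+\langle y,v_a\rangle}8+\mathbf 1\{a=i\}\Big).$$
3. At any other holding state, the agent stays and receives zero.

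Rewards are nonnegative. A level $j<m$ pays at most $\lambda_j/2+\frac54Bq\beta_{j+1}\le21\lambda_j$, so the total reward is at most one. The number of episodes that reach level $m$ is binomial with mean $\nu$, whatever the agent does.

Let $\mathcal M_0$ be the MDP obtained by deleting the terms $\mathbf 1\{a=i\}$ and $\lambda_mK(a,i)$.

**Lemma B.1.** Each $\mathcal M_i$ satisfies Definition 2.3, with features that do not depend on $i$. At the initial state, every action $a\ne i$ has gap at least $\lambda_0/4$.

*Proof.* We show by backward induction on $j$ that, at entry states,
$$Q_*((j,x),a)=\text{const}+\beta_jK_0(x,a)+\lambda_jK(a,i),\tag{14}$$
where the constant depends only on $j$. Given (14), action $i$ is optimal, and every other action has gap at least $\lambda_j(1-\gamma)-2\gamma\beta_j\ge\lambda_j/4$. Consequently $V_*(j,x)=c_j+\beta_jK_0(x,i)$, with $c_j=V_*(j,i)\in[0,1]$.

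Equation (14) holds for $j=m$ by construction. Assume it for $j+1$. We claim that a holding state $(j,y)$ with $s$ active steps remaining has value
$$\text{const}+\eta_s\langle y,v_i\rangle,\qquad\eta_s=\frac{\beta_{j+1}}8\big(1-(1-q)^s\big),$$
with a constant depending only on $j$ and $s$. This is clear for $s=0$, and inactive steps change nothing. At an active step, the identity $\mathbf 1\{a=i\}+K_0(a,i)=K(a,i)$ shows that action $a$ has value
$$\text{const}+q\beta_{j+1}\Big(\frac{\langle y,v_a\rangle}8+K(a,i)\Big)+(1-q)\eta_{s-1}\langle y,v_i\rangle.$$
Since $1-\gamma>1/4$, the maximum is attained at $a=i$, which proves the claim. As $\eta_B=\lambda_j$, equation (14) follows for $j$.

We now define the features. Let $P_b(\cdot|z)$ be the transition law with jumps suppressed. It is a distribution on $2n(m+1)$ holding states, within $\ell_1$ distance $2q\le\kappa$ of the true law. Let $r_0(z)$ be the mean reward in $\mathcal M_0$. Let $\chi(z)\in[0,1]$ equal $q\beta_{j+1}$ at active states of level $j$, $\lambda_m$ at entry states of level $m$, and zero elsewhere. Set
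$$\phi^h(z)=\tfrac12\big(P_b(\cdot|z),\ \chi(z)v_a/\sqrt n,\ r_0(z)\big).$$
This vector has norm at most one and at most $d$ coordinates, and we pad it with zeros. Its first block gives condition 2 of Definition 2.3.

For a holding state $o$, let $U^h(o)=(1-q)V_*^{h+1}(o)+qc_{j+1}$ if $o$ has level $j$ and is active at step $h$. Otherwise let $U^h(o)=V_*^{h+1}(o)$. A level has no entry states while it is active, so in all cases
$$Q_*^h(z)=\sum_oP_b(o|z)U^h(o)+\chi(z)K(a,i)+r_0(z).$$
Condition 1 holds with $\vartheta^h=2(U^h,v_i/\sqrt n,1)$, whose norm is at most $2\sqrt d$. ∎

### B.3 The Regret

Fix an algorithm. It plays $TH$ actions in total, so some $i\in[k]$ is ever played in $\mathcal M_0$ with probability at most $TH/k=1/8$.

Couple its runs in $\mathcal M_0$ and $\mathcal M_i$. They agree until $i$ is played or a reward at level $m$ differs. Note that
$$\lambda_m\gamma\nu\le\frac{1+\zeta}{1344}.$$

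- If $\zeta\le1$, use no reward corruption. At each entry to level $m$ with $a\ne i$, the rewards can be coupled to differ with probability at most $2\lambda_m\gamma$. The total probability is at most $2\lambda_m\gamma\nu<1/8$.
- If $\zeta>1$, the adversary uses the reward law of $\mathcal M_0$ during the first $\lfloor\zeta/(\lambda_m\gamma)\rfloor$ entries to level $m$, whenever $a\ne i$. This respects the budget. By Markov's inequality, further entries occur with probability at most $\lambda_m\gamma\nu/\zeta<1/8$.

In either case, with probability at least $3/4$ the algorithm never plays $i$ in the resulting instance.

By telescoping, the regret is at least the expected sum of action gaps minus the expected total shift of rewards. That shift is at most $\lambda_m\gamma\nu$. Since $\lambda_0T=\Gamma^m\lambda_m\nu$ and $\gamma\le1/96$, Lemma B.1 gives
$$\mathrm{Reg}(T)\ge\frac3{16}\lambda_0T-\lambda_m\gamma\nu\ge\frac18\Gamma^m\lambda_m\nu.$$

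Let $\sigma=\nu/(1+\zeta)$. The choice of $m$ gives $1\le\sigma<1/\pi$, so $\min(\sigma,\Gamma)\ge\sigma^\rho$. Moreover, $\Gamma^m\sigma^\rho=(T/(1+\zeta))^\rho$. Therefore
$$\mathrm{Reg}(T)\ge\frac{(1+\zeta)\,\Gamma^m\min(\sigma,\Gamma)}{336(m+1)}\ge\frac{T^\rho(1+\zeta)^{1-\rho}}{700\ln T}.\qquad∎$$
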